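# When Lower-Order Terms Are Removed: The Exact Price of Range-Free Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order regret bounds for prediction with expert advice usually carry an additive term proportional to the range of the losses. Moulin, Esposito and van der Hoeven (2025) showed that this term is harmful under heavy tails, and removed it. With $K$ experts and $T$ rounds, their regret against expert $i$ is $O(\sqrt{W_T(i)\log(KT)})$ on every loss sequence, where $W_T(i)$ is the learner's cumulative variance plus the sum of the squared instantaneous regrets against $i$. We determine how far this inequality can be improved. The optimal replacement for $\log(KT)$ is $\Theta(\log K+\log\log T)$, and for fixed $K$ it is $(1+o(1))\log_2\log_2T$. Merely shrinking the range term by a factor $\tau$ already costs $\log_2\log_2(1/\tau)$. When the two parts of $W_T(i)$ get separate coefficients, the optimal trade-off between them is a staircase, which we find up to logarithmic factors for all $K\le T$. The upper bounds come from a scale-free variant of Prod that cancels past gains in last-in, first-out order.

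## 1 Introduction

In each of $T$ rounds, a learner picks a distribution $p_t$ over $K$ experts and then sees a loss vector $\ell_t\in\mathbb R^K$. Its instantaneous regret against expert $i$ is $r_t(i)=\langle p_t,\ell_t\rangle-\ell_t(i)$. Second-order bounds control $R_T(i)=\sum_{t\le T}r_t(i)$ through
$$
V_T(i)=\sum_{t=1}^Tr_t(i)^2,\qquad \bar V_T=\sum_{t=1}^T\sum_{j=1}^Kp_t(j)r_t(j)^2,\qquad M_T=\max_{t\le T,\,j\le K}|r_t(j)|.
$$
The range $M_T$ is traditionally treated as a lower-order term. Moulin et al. (2025) observed that it can be of order $\sqrt{KT}$ when only second moments are bounded. Their mirror descent algorithm avoids it, and satisfies
$$
R_T(i)=O\Big(\sqrt{\log(KT)\,\big(\bar V_T+V_T(i)\big)}\Big)\tag{1}
$$
on every loss sequence. Their best-of-both-worlds theorem and their squared loss theorem are both derived from (1).

The classical variance bounds have no $T$ inside the logarithm, so one may suspect that the $T$ in (1) comes from the analysis. We show that it can be reduced exponentially, and that what remains is the unavoidable cost of removing $M_T$. Specifically:

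1. The best factor in place of $\log(KT)$ is $\Theta(\log K+\log\log T)$. For fixed $K$ it is $(1+o(1))\log_2\log_2T$. The lower bound needs only two experts, with losses known to lie in $[0,1]$.
2. If a term $\tau M_T$ is allowed, the same holds with $T$ replaced by $\min\{T,1/\tau\}$.
3. For bounds of the form $c\sqrt{V_T(i)}+b\sqrt{\bar V_T}$, the polynomial order of the best $b$ depends on $c$ only through $\lfloor c^2\rfloor$. For fixed $K$ it is $T^{1/4}$ when $c<1$, then $T^{1/8}$ when $1\le c<\sqrt2$, then $T^{1/16}$ when $\sqrt2\le c<\sqrt3$, and so on.

Section 2 states the results and Section 3 compares them with earlier work. Section 4 describes the adversary and Section 5 the algorithm. Section 6 lists open questions. The longer proofs are in the appendices.

## 2 Preliminaries and Results

Throughout, $K,T\ge2$ and **all logarithms are in base 2**. Algorithms are deterministic and may know $K$ and $T$. A *guarantee* is an inequality that holds for every expert and every loss sequence. Our adversaries draw on finitely many sequences, so the lower bounds extend to almost sure guarantees of randomized algorithms by fixing the seed. We write
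$$
W_T(i)=\bar V_T+V_T(i)=\sum_{t=1}^T\sum_{j=1}^Kp_t(j)\big(\ell_t(j)-\ell_t(i)\big)^2,\tag{2}
$$
where the second equality is the bias–variance decomposition.

### 2.1 The Optimal Constant

For $\tau\in[0,1/4]$, let $\Gamma(K,T,\tau)$ be the infimum of $c^2$ over all $c\ge0$ for which some algorithm guarantees
$$
R_T(i)\le c\sqrt{W_T(i)}+\tau M_T.\tag{3}
$$
Inequality (1) says that $\Gamma(K,T,0)=O(\log(KT))$.

**Theorem 2.1.** *Let $H=\min\{T,\lfloor1/\tau\rfloor\}$, with $H=T$ if $\tau=0$, and let $\Lambda=\log\log H$. For a universal constant $C$,*
$$
\Lambda-C\log(\Lambda+2)\;\le\;\Gamma(K,T,\tau)\;\le\;\Lambda+C\log(\Lambda+2)+C\log K.
$$
*If $T\ge\log K$, then also $\Gamma(K,T,\tau)\ge\frac1{16}\log K$, and hence $\Gamma(K,T,\tau)=\Theta(\log K+\Lambda)$.*

For fixed $K$ and $\tau=0$, the best $c$ in (3) is therefore $\sqrt{\log\log T}+o(1)$.

### 2.2 Separate Coefficients

Next we consider guarantees of the form
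$$
R_T(i)\le c\sqrt{V_T(i)}+b\sqrt{\bar V_T},\qquad b,c\ge0.\tag{4}
$$
All of the dependence on $T$ can be placed in $c$.

**Theorem 2.2.** *A scale-free algorithm guarantees (4) with $c=\sqrt{\log\log T+\log K}+O(1)$ and $b=O(\sqrt{\log K})$.*

By Corollary 4.2 below, even a polylogarithmic $b$ leaves $c^2\ge(1-o(1))\log\log T$. A constant $c$ requires a polynomial $b$. To describe it, define for integers $n\ge0$
$$
A_n=\min_{k\in\{0,\dots,n\}}\big(K\,T^{2^{-k}}\big)^{1/(n+2-k)}.
$$
Taking $k=0$ gives $A_n\le\sqrt{KT}$. Since $2^k(n+2-k)\le2^{n+1}$, we also have $A_n\ge T^{2^{-n-1}}$.

**Theorem 2.3.** *Let $K\le T$ and let $n\ge0$ be an integer.*

*(a) A scale-free algorithm guarantees (4) with $c=\sqrt n$ and $b=105\sqrt{(n+1)A_n}\,\log^2(2KT)$.*

*(b) If an algorithm guarantees (4) with $c^2\le n+1-\varepsilon$ for some $\varepsilon\in(0,1]$, then*
$$
1+b^2+c^2>\frac{\varepsilon^2A_n}{1800(n+1)^3}.
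$$

For every fixed $c\ge0$, the optimal $b$ is thus $\sqrt{A_{\lfloor c^2\rfloor}}$ up to logarithmic factors. The first three steps of the staircase are as follows.

| Coefficient $c$ | Optimal $b$, up to logarithmic factors |
|---|---|
| $0\le c<1$ | $(KT)^{1/4}$ |
| $1\le c<\sqrt2$ | $\min\{(KT)^{1/6},\ K^{1/4}T^{1/8}\}$ |
| $\sqrt2\le c<\sqrt3$ | $\min\{(KT)^{1/8},\ K^{1/6}T^{1/12},\ K^{1/4}T^{1/16}\}$ |

### 2.3 Heavy-Tailed Losses

The iterated logarithm also appears in expectation, once the unknown second moment may change over time. Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds.

**Corollary 2.4.** *There is an algorithm such that, whenever $\mathbb E_t[\ell_t(j)^2]\le\theta_t$ for all $t,j$ and unknown numbers $\theta_1,\dots,\theta_T$, every expert $i$ satisfies*
$$
\mathbb E[R_T(i)]\le\sqrt{\Gamma'\sum_{t=1}^T\theta_t\,\mathbb E[1-p_t(i)]},\qquad\Gamma'=O(\log K+\log\log T).
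$$
*For $K=2$, every algorithm satisfying such an inequality has $\Gamma'\ge(1-o(1))\log\log T$.*

*Proof.* The $t$-th term of (2) has conditional mean at most $4\theta_t(1-p_t(i))$. Theorem 2.1 and Jensen's inequality give the upper bound. For $K=2$, take any deterministic sequence, subtract $\ell_t(1)$ from both coordinates, and set $\theta_t=(\ell_t(2)-\ell_t(1))^2$. The sum under the root then equals $W_T(i)$, so $\Gamma'\ge\Gamma(2,T,0)$. ∎

Suppose that $\theta_t=\theta$ and that the environment is self-bounded, meaning $\mathbb E[R_T(i^\star)]\ge\Delta\sum_t\mathbb E[1-p_t(i^\star)]-C_0$. Solving the resulting quadratic inequality gives $\mathbb E[R_T(i^\star)]\le\Gamma'\theta/\Delta+\sqrt{C_0\Gamma'\theta/\Delta}$. This is the bound of Moulin et al. with $\log T$ reduced to $\log\log T$. We do not claim that $\log\log T$ is needed when $\theta_t$ is constant.

**Notation.** We write $\bar v_t=\sum_jp_t(j)r_t(j)^2$ and $p_t(E)=\sum_{j\in E}p_t(j)$. The quantities $V_t(i)$, $\bar V_t$ and $M_t$ refer to the first $t$ rounds. Constants hidden by $O(\cdot)$ are universal.

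## 3 Related Work

| Source | Bound on $R_T(i)$ |
|---|---|
| Cesa-Bianchi et al. (2007); de Rooij et al. (2014) | $\sqrt{\bar V_T\log K}+M_T\log K$ |
| Mhammedi et al. (2019) | $\sqrt{V_T(i)\log(K\log T)}+M_T\log(K\log T)$ |
| Moulin et al. (2025), FTRL | $\sqrt{W_T(i)\log K}+\frac1K\sum_j\sqrt{V_T(j)}$ |
| Moulin et al. (2025), OMD | $\sqrt{W_T(i)\log(KT)}$ |
| Theorem 2.1 (**optimal**) | $\sqrt{W_T(i)\log(K\log T)}$ |

*Table 1: Guarantees for arbitrary real losses, up to constant factors.*

The closest work is Moulin et al. (2025). Their two algorithms pay either a $\log T$ or a term involving all other experts (Table 1). Our lower bound shows that no algorithm can drop the extra term and keep a factor independent of $T$. We know of no earlier lower bound for (3) or (4) that grows with $T$.

**Iterated logarithms.** A $\log\log T$ arises from tuning the learning rate in Adapt-ML-Prod (Gaillard et al., 2014) and Squint (Koolen and van Erven, 2015). Orabona (2026) removes it from the data-independent bound of Squint. Freund et al. (2026) and Luo (2026) prove second-order quantile bounds with other variance measures. These upper bounds all depend on the range of the losses. Our $\log\log T$ has a different origin. It counts the square roots needed to raise $1/T$ to a constant, which explains the base 2.

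**Changes of scale.** Cutkosky and Boahen (2017) and Mhammedi and Koolen (2020) use sudden large losses to prove lower bounds for unconstrained learning with an unknown Lipschitz constant. Our adversary also mixes small and large losses, but it plays on the simplex and announces the range beforehand.

**Heavy-tailed losses.** Shibukawa and Ito (2026) extend the setting of Moulin et al. to moments of order $1+\epsilon$ and prove minimax and gap-dependent lower bounds in expectation. Their best-of-both-worlds bounds have a factor $\log(KT)$ when the moment parameters are unknown, and $\log K$ when they are known. For i.i.d. losses they give a separate algorithm with a doubly logarithmic term.

## 4 Lower Bounds without Lower-Order Terms

Every lower bound that depends on $T$ comes from the following result.

**Proposition 4.1.** *Suppose that, for losses in $[0,1]^K$, an algorithm guarantees*
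$$
R_T(i)\le c\sqrt{V_T(i)}+b\sqrt{\bar V_T}+1/T.\tag{5}
$$
*Let $N\ge1$ be an integer, $\varepsilon\in(0,1]$, $a=\sqrt{1+b^2+c^2}$ and $D=900N^3a^2/\varepsilon^2$. If $2D\le\min\{A_{N-1},T\}$, then $c^2>N-\varepsilon$.*

The proof is in Appendix A. To see the idea, take two experts and charge expert 2 a loss of order $1/T$ for as long as its probability exceeds $q$. Over the whole horizon this would create regret of order $q$ against expert 1, while adding only about $q/T$ to $W_T(1)$. The learner must therefore retreat to $q\lesssim a^2/T$.

At that moment, let expert 2 win by 1. The regret against it grows by almost 1, while $W_T(1)$ and $\bar V_T$ grow by at most $q$. The learner can now afford regret about $a\sqrt q$ against expert 1, so more tiny losses force the probability of expert 2 down to about $a\sqrt q$. After $N$ repetitions, $R_T(2)\approx V_T(2)\approx N$. The term $b\sqrt{\bar V_T}$ stays negligible until the map $q\mapsto a\sqrt q$ brings $q$ close to 1.

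Theorem 2.3(b) is the contrapositive of Proposition 4.1, because $K\le T$ implies $A_n\le T$. The next two statements give the lower bounds in Theorem 2.1.

**Corollary 4.2.** *Under (5), $c^2>\log\log T-\log\log(2+b+c)-7$.*

*Proof.* Take $\varepsilon=1$ and $N=\lceil c^2\rceil+1\le c^2+2$. The conclusion of Proposition 4.1 fails, so $2D>\min\{A_{N-1},T\}\ge T^{2^{-N}}$. Also $2D=1800N^3a^2\le(2+b+c)^{19}$. Taking logarithms twice proves the claim. ∎

Suppose an algorithm guarantees (3). Padding with zero losses shows that it satisfies (5) for horizon $H$ with $b=c$, since $\tau M_T\le1/H$ for losses in $[0,1]$. Hence $c^2>\Lambda-\log\log(2+2c)-7$, which gives the first lower bound in Theorem 2.1. The second uses the classical halving adversary (Littlestone, 1988).

**Proposition 4.3.** *If $T\ge\log K$, then $\Gamma(K,T,\tau)\ge\frac1{16}\log K$.*

*Proof.* Let $s=\lfloor\log K\rfloor$ and start with $2^s$ surviving experts. In each of $s$ rounds, keep the half of the survivors with the least probability. Give them loss 0 and all other experts loss 1. Use zero losses afterwards. The learner loses at least $1/2$ in each of the $s$ rounds, so by (2) the last survivor has $W_T(i)=R_T(i)\ge s/2\ge1/2$. Then (3) gives $c\sqrt{R_T(i)}\ge R_T(i)-1/4\ge R_T(i)/2$, so $c^2\ge s/8$. ∎

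## 5 Algorithm

The lower bound suggests what an optimal learner must do. After an expert wins by a large margin, its probability must rise from $q$ to about $\sqrt q$. It must then stay high until most of that margin has been lost again. We achieve this by remembering each gain.

Each expert has a *stack* of segments, and each segment has a positive *length* and *slope*. The *height* of a stack is its total length. Its *weight* is the sum of length times slope over its segments. To *pop* $y\ge0$ means to remove total length $y$ from the top. This may shorten a segment, and it stops if the stack becomes empty. For $j\ge1$, let
$$
f_j=j^{-2}4^{-j}.
$$

> **Algorithm 1: LIFO-Prod**
>
> **Inputs:** $\beta\ge1$; $\alpha\in[0,1]$ with $\alpha T\le\beta^2$; $\sigma\in[0,1]$.
>
> **Initialize:** all stacks empty, $B_0=0$.
>
> **For** $t=1,\dots,T$:
>
> 1. Let $w_t(i)$ be the weight of stack $i$. Play $p_t(i)\propto w_t(i)+\alpha$, or the uniform distribution if all these numbers are zero. Observe $\ell_t$.
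> 2. Let $U_t=\bar V_t+\sigma^2M_t^2$. Set $B_t=2\sqrt{U_t}$ if $U_t>B_{t-1}^2$, and $B_t=B_{t-1}$ otherwise. If $B_t=0$, go to the next round.
> 3. For each $i$, set $j_t(i)=\min\{j\ge1:V_t(i)\le4^jB_t^2\}$ and $\kappa_t(i)=\dfrac{\beta}{B_t}\big(w_t(i)+\alpha+f_{j_t(i)}\big)$.
> 4. For each $i$ with $r_t(i)>0$, push a segment of length $r_t(i)$ and slope $\kappa_t(i)$ on stack $i$. For each other $i$, pop $|r_t(i)|$ from stack $i$.
> 5. Pop $\mu_t$ from every stack, where $\mu_t\ge0$ is the least amount that leaves total weight at most $K$.

Apart from the term $f_j$, a push multiplies $w_t(i)+\alpha$ by $1+(\beta/B_t)r_t(i)$. This is the Prod update of Cesa-Bianchi et al. (2007). With equal slopes, $\alpha=0$ and no Step 5, we would recover regret matching+ (Tammelin et al., 2015). Our potential argument follows the pattern of Blackwell (1956) and Hart and Mas-Colell (2000). From Moulin et al. (2025) we take the use of the current round's variance in the learning rate, and the way a probability floor is charged to $\bar V_T$.

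Rescaling the losses rescales lengths and slopes in opposite directions, so the algorithm is scale-free. Step 5 solves a piecewise linear equation in one variable. When $\alpha=0$, the algorithm does not need to know $T$.

**Lemma 5.1.** *Let $X(i)$ be the final height of stack $i$. Then $R_T(i)\le X(i)+52\beta\sqrt{U_T}$.*

*Proof sketch of Theorem 2.2.* Take $\alpha=1/T$ and $\sigma=0$. By Lemma 5.1 it suffices to bound $X(i)$. Read the final stack from the bottom, and let $z$ be $\alpha$ plus the weight read so far. It rises from $1/T$ to at most $2K$.

Suppose that $V_T(i)$ dominates $\bar V_T$. The term $f_j$ makes the slope at least about $\sqrt{z/V_T(i)}$, so a segment of length comparable to $\sqrt{V_T(i)}$ takes a small $z$ to about $\sqrt z$. We cut $[1/T,2K]$ into about $\log\log T$ bands of roughly the form $[z,\sqrt z]$, followed by about $\log K$ bands $[z,2z]$. Segments that stay inside a band have small total length. Each boundary is crossed by at most one segment, and by Cauchy–Schwarz the crossing segments have total length at most about $\sqrt{(\log\log T+\log K)V_T(i)}$.

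Appendix B proves Lemma 5.1 and all the upper bounds in full.

## 6 Future Work

Theorem 2.1 identifies the constant in front of $\log\log T$ but not the one in front of $\log K$. Theorem 2.3 leaves a gap of $\log^2(KT)$ for fixed $c$, and it does not give the exact shape of the transition as $c^2$ approaches an integer. Finally, Algorithm 1 may store $KT$ segments. It would be useful to know whether the same constants can be attained with $O(K)$ memory.

## A Technical Results for Section 4

*Proof of Proposition 4.1.* Put $\rho=\varepsilon/3$, so that $D=100N^3a^2/\rho^2$. Put $\delta=\rho/T$ and $T_0=\lfloor T/N\rfloor$. Since $T\ge2D\ge N$, we have $T_0\ge T/(2N)$. For $l=1,\dots,N$, define
$$
x_l=T^{-2^{1-l}},\qquad q_l=Dx_l,\qquad m_l=\big\lceil D\min\{1,q_l\}\big\rceil.
$$
The $x_l$ increase from $x_1=1/T$, and $x_{l-1}=x_l^2$ for $l\ge2$.

**Step 1: there are enough experts.** We claim that $\prod_lm_l\le K-1$. Let $k$ be the number of indices $l$ with $Dq_l\le1$. These are the first $k$ indices, and they have $m_l=1$. If $k=N$, the claim holds. Otherwise $m_{k+1}\le2Dq_{k+1}=2D^2T^{-2^{-k}}$, and each later $m_l$ is at most $2D$. Using $2D\le A_{N-1}$,
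$$
\prod_lm_l\le\tfrac12(2D)^{N+1-k}\,T^{-2^{-k}}\le K/2\le K-1.
$$

**Step 2: the adversary.** Fix $E_0\subseteq\{2,\dots,K\}$ of size $\prod_lm_l$. There are $N$ phases. In each round of phase $l$, the adversary computes $p_t$ and acts as follows.

- If $p_t(E_{l-1})>q_l$, it plays a *drift*: loss $\delta$ on $E_{l-1}$ and loss 0 elsewhere.
- Otherwise, let $E_l$ consist of the $|E_{l-1}|/m_l$ experts of $E_{l-1}$ with the least probability. It plays a *jump*: loss 0 on $E_l$ and loss 1 elsewhere. This ends the phase.

After phase $N$, all losses are zero. At the jump of phase $l$,
$$
p_t(E_l)\le\min\{1,q_l\}/m_l\le\min\{q_l,1/D\}.\tag{6}
$$

**Step 3: every phase ends within $T_0$ rounds.** At any time, let $P$ be the sum of $\delta\,p_t(E_{l-1})$ over the drifts so far. Let $Q$ be the sum of $p_t(E_l)$ over the jumps so far. By (6), $Q\le N/D\le1$.

The regret against expert 1 is $P-Q$, and by (2) its value of $W$ is $\delta P+Q$. Inequality (5) holds at every time up to $T$, because the sequence could be completed with zeros. By Cauchy–Schwarz,
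$$
P-Q\le a\sqrt{\delta P+Q}+\frac1T\le\frac P2+\frac{a^2\delta}2+a\sqrt Q+\frac1T.
$$
Since $a\ge1$, $Q\le1$ and $\delta\le1/T$, this gives $P\le4a\sqrt Q+3a^2/T$.

Before the jump of phase $l$, (6) gives $Q\le\sum_{l'<l}q_{l'}\le NDx_l^2$. Hence
$$
P\le\big(4a\sqrt{ND}+3a^2\big)x_l\le43N^2a^2x_l/\rho.
$$
Suppose that the earlier phases took at most $T_0$ rounds each and that phase $l$ begins with $T_0$ drifts. These drifts end by round $T$, and after them
$$
P>T_0\delta q_l\ge\frac{\rho Dx_l}{2N}=50N^2a^2x_l/\rho.
$$
This is a contradiction. By induction, all $N$ jumps occur by round $T$.

**Step 4: the regret against a survivor.** Let $i\in E_N$. At the jump of phase $l$ we have $r_t(i)=1-p_t(E_l)$, and at a drift $r_t(i)\in[-\delta,0]$. Also $P\le T\delta\le1$. Therefore
$$
R_T(i)\ge N-\frac ND-\rho,\qquad V_T(i)\le N+\frac1T,\qquad\bar V_T\le\delta P+Q\le\frac{2N}D.
$$
Substituting into (5),
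$$
c\sqrt N\ge N-\rho-\Big(\frac ND+\frac1T+\frac c{\sqrt T}+b\sqrt{\frac{2N}D}\Big).
$$
The bracket is at most $(3+\sqrt2)\,a\sqrt{N/D}=(3+\sqrt2)\rho/(10N)<\rho/2$. Thus $c\sqrt N>N-3\rho/2>0$. Squaring gives $c^2>N-3\rho=N-\varepsilon$. ∎

## B Regret Analysis for LIFO-Prod

While $B_t=0$, the predictions are uniform and all instantaneous regrets vanish. We ignore those rounds and assume $B_T>0$. An *epoch* is a maximal run of rounds with the same value of $B_t$. We have $\sqrt{U_t}\le B_t\le2\sqrt{U_t}$, and $B_t$ more than doubles from one epoch to the next. Within an epoch, $j_t(i)$ is nondecreasing in $t$. Step 5 ensures $\sum_iw_t(i)\le K$, so
$$
w_t(i)+\alpha=Z_t\,p_t(i)\quad\text{for all }i,\text{ where }0\le Z_t\le2K.\tag{7}
$$

### B.1 Proof of Lemma 5.1

In round $t$, the height of stack $i$ changes by at least $r_t(i)-\mu_t$. It therefore suffices to show that $\sum_t\mu_t\le52\beta\sqrt{U_T}$.

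For a stack of height $X$, let $F(x)$ be the weight below height $x$, with $F(x)=0$ for $x\le0$. Call $\int_0^XF(x)\,dx$ the *area* of the stack. The value $F(x)$ does not change while the point at height $x$ remains in the stack. We track the total area, which starts at zero and is never negative.

**Step 1: one push or pop.** Fix $t$ and $i$. Abbreviate $w=w_t(i)$, $r=r_t(i)$, $\kappa=\kappa_t(i)$ and $\eta=\beta/B_t$. A push adds area $wr+\kappa r^2/2$. A pop of $y=-r$ that removes weight $d$ changes the area by
$$
-\int_0^yF(X-s)\,ds\le-y(w-d)=wr+yd.
$$
Call a point $x$, pushed in round $u$, *stale* in round $t$ if either

- (i) $u$ belongs to an earlier epoch, or
- (ii) $u$ belongs to the current epoch, $j_u(i)<j_t(i)$, and $F(x)\le f_{j_u(i)}$.

If $x$ is not stale, then $B_u=B_t$, $w_u(i)\le F(x)\le w$, and $f_{j_u(i)}\le\max\{f_{j_t(i)},w\}$. So the slope at $x$ is at most $2\kappa$.

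Let $d_t(i)$ be the weight of the stale points removed by the pop, and put $d_t(i)=0$ for a push. Then $d\le2\kappa y+d_t(i)$. We also have $y\le\eta y^2+1/(4\eta)$ and $\eta\,d_t(i)\le\eta w\le\kappa$. In both cases, Step 4 of the algorithm changes the area of stack $i$ by at most
$$
w_t(i)r_t(i)+3\kappa_t(i)r_t(i)^2+\frac{B_t}{4\beta}\,d_t(i).\tag{8}
$$

**Step 2: the linear term.** By (7), $\sum_i(w_t(i)+\alpha)r_t(i)=0$ and $\alpha\le2Kp_t(i)$. Hence
$$
\sum_iw_t(i)r_t(i)=-\alpha\sum_ir_t(i)\le\sqrt{\alpha K\sum_i\alpha\,r_t(i)^2}\le K\sqrt{2\alpha\bar v_t}.
$$
The sum over $t$ is at most $K\sqrt{2\alpha T\bar V_T}\le2K\beta\sqrt{U_T}$.

**Step 3: the quadratic term.** Fix an epoch with $B_t=B$, and sum over its rounds. By (7),
$$
\sum_{t,i}(w_t(i)+\alpha)r_t(i)^2\le2K\sum_t\bar v_t\le2KB^2.
$$
For given $i$ and $j$, the rounds with $j_t(i)=j$ satisfy $\sum_tr_t(i)^2\le4^jB^2$. Thus $\sum_tf_{j_t(i)}r_t(i)^2\le B^2\sum_jj^{-2}\le2B^2$. Together these bounds give $\sum_{t,i}\kappa_t(i)r_t(i)^2\le4K\beta B$.

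**Step 4: the stale term.** In the same epoch, the points of type (i) were present when the epoch began, so their total weight is at most $K$.

For type (ii), fix $i$ and $j$. Points pushed with $j_u(i)=j$ become stale only after the last round of the epoch with $j_t(i)=j$. Those that become stale are in the stack at the end of that round, and they lie in $\{x:F(x)\le f_j\}$. Their total weight is therefore at most $f_j$. Since $\sum_jf_j\le1$, we obtain $\sum_{t,i}d_t(i)\le2K$.

**Step 5: conclusion.** The last two terms of (8) contribute at most $12K\beta B+KB/(2\beta)\le12.5K\beta B$ in the epoch. The values of $B$ sum to at most $2B_T\le4\sqrt{U_T}$. Adding the linear term, all executions of Step 4 of the algorithm together add at most $52K\beta\sqrt{U_T}$ to the total area.

During the common pop, the total weight is at least $K$ until the full amount $\mu_t$ has been removed. This pop therefore removes area at least $K\mu_t$. Since the final area is nonnegative, $K\sum_t\mu_t\le52K\beta\sqrt{U_T}$. ∎

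### B.2 The Final Stack

Fix an expert $i$, and write $V=V_T(i)$ and $S=\max\{\sqrt V,B_T\}$. List the segments of its final stack from the bottom. Segment $l$ has final length $g_l$, was pushed in round $u_l$, and has *label* $j_l=j_{u_l}(i)$. The rounds $u_l$ are distinct and $g_l\le r_{u_l}(i)$. By Cauchy–Schwarz,
$$
\text{any }N\text{ segments have total length at most }\sqrt{NV}.\tag{9}
$$
Let $z_l$ be $\alpha$ plus the weight of the lowest $l$ segments. Nothing below a surviving segment changes after it is pushed. So when segment $l$ was pushed, the stack consisted of segments $1,\dots,l-1$ at their final lengths. It follows that
$$
z_l-z_{l-1}=\frac\beta{B_{u_l}}\big(z_{l-1}+f_{j_l}\big)g_l,\qquad z_0=\alpha,\qquad z_l\le K+\alpha.\tag{10}
$$

**Lemma B.1.** *Let $\lambda(\zeta)=1+\frac12\log\max\{1,1/\zeta\}$. For every segment $l$ and every $\zeta>0$,*
$$
B_{u_l}\le2^{1-j_l}S\qquad\text{and}\qquad\frac{\zeta+f_{j_l}}{B_{u_l}}\ge\max\Big\{\frac\zeta{B_T},\ \frac{\sqrt\zeta}{S\lambda(\zeta)}\Big\}.
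$$

*Proof.* Write $j=j_l$ and $B=B_{u_l}$. If $j=1$, then $B\le B_T\le S$. If $j\ge2$, minimality of $j$ gives $4^{j-1}B^2<V\le S^2$. This proves the first claim.

The bound $\zeta/B_T$ follows from $B\le B_T$. By the first claim, it remains to show that $2^{j-1}(\zeta+f_j)\ge\sqrt\zeta/\lambda(\zeta)$. If $j\ge\lambda(\zeta)$, then $2^{j-1}\zeta\ge\sqrt\zeta$. Otherwise, $2^{j-1}(\zeta+f_j)\ge2^j\sqrt{\zeta f_j}=\sqrt\zeta/j\ge\sqrt\zeta/\lambda(\zeta)$. ∎

**Lemma B.2.** *Let $G\ge2$, let $m\ge0$ be an integer, and put $n=\lceil\log\log G\rceil$ and $h=\lceil\log K\rceil+2m+2$. Suppose that some segments are assigned intervals $[y_l,y_l']\subseteq[1/G,2K]$ with disjoint interiors, such that*
$$
y_l'-y_l\ge\frac\beta{2B_{u_l}}\big(y_l+f_{j_l}\big)g_l.
$$
*Then the total length of these segments is at most*
$$
\sqrt{(n+h)V}+(56+12m)2^{-m}\frac S\beta+\frac{4hB_T}\beta.
$$

*Proof.* Let $s_k=2^{k-1}+2k+m$. Then $4^{-s_n}\le2^{-2^n}\le1/G$ and $4^{-s_0}=2^{-2m-1}$. Cover $[1/G,2K]$ by the following bands:

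- the $n$ bands $[4^{-s_{k+1}},4^{-s_k}]$ for $0\le k<n$;
- the $h$ bands of the form $[\zeta,2\zeta]$ leading from $2^{-2m-1}$ to $2^{\lceil\log K\rceil+1}$.

An interval that is not contained in a band has a band boundary in its interior. There are at most $n+h$ such intervals, and by (9) their segments have total length at most $\sqrt{(n+h)V}$.

The intervals contained in a band $[\zeta,\zeta']$ have total width at most $\zeta'$. By Lemma B.1, their segments have total length at most
$$
\frac{2\zeta'}\beta\min\Big\{\frac{B_T}\zeta,\ \frac{S\lambda(\zeta)}{\sqrt\zeta}\Big\}.
$$
For a band $[\zeta,2\zeta]$, this is at most $4B_T/\beta$. For the other bands, $s_{k+1}-2s_k=2-2k-m$, so their total contribution is at most
$$
\frac{2S}\beta\sum_{k\ge0}(1+s_{k+1})\,2^{2-2k-m}=\frac{8S}{2^m\beta}\sum_{k\ge0}\frac{2^k+2k+3+m}{4^k}=\frac{8S}{2^m\beta}\Big(\frac{62}9+\frac{4m}3\Big).
$$
This is at most $(56+12m)2^{-m}S/\beta$. ∎

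### B.3 Proof of Theorem 2.2 and of the Upper Bound in Theorem 2.1

Fix an integer $m\ge0$, let $h$ be as in Lemma B.2, and set $\beta=\sqrt h$. We consider two choices of the other parameters.

**First choice: $\alpha=1/T$ and $\sigma=0$.** By (10), Lemma B.2 applies to all segments, with intervals $[z_{l-1},z_l]$ and $G=T$. Thus $n=\lceil\log\log T\rceil$.

**Second choice: $\alpha=0$ and $\sigma\in(0,1]$.** Let $J=\lceil4\log(K/\sigma)\rceil$. Assign to each segment with label $j_l\le J$ the interval $[z_{l-1}+f_J,\,z_l+f_J]$. Since $z_{l-1}+f_J+f_{j_l}\le2(z_{l-1}+f_{j_l})$, Lemma B.2 applies with $G=1/f_J\le16^J$. Thus $n\le\log\log(K/\sigma)+O(1)$.

It remains to treat the labels $j>J$. Put $Y_j=2^{1-j}S/\sigma$. By Lemma B.1, a segment with label $j$ has $g_l\le M_{u_l}\le B_{u_l}/\sigma\le Y_j$, and also $\beta/B_{u_l}\ge1/Y_j$. By (10), it multiplies $z+f_j$ by at least $1+g_l/Y_j\ge2^{g_l/Y_j}$. The quantity $z+f_j$ increases along the stack and stays in $[f_j,2K]$. So the segments with label $j$ have total length at most
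$$
Y_j\log(2K/f_j)\le Y_j(K+4j)\le3KjY_j.
$$
Summing over $j>J$ gives at most
$$
6K(J+2)2^{-J}S/\sigma\le18K2^{-J/2}S/\sigma\le9\sigma S.
$$

**The resulting bound.** We now apply Lemma 5.1, using $B_T\le2\sqrt{U_T}$, $S\le\sqrt V+2\sqrt{U_T}$ and $(56+12m)2^{-m}\le56$. For either choice,
$$
R_T(i)\le\Big(\sqrt{n+h}+(56+12m)2^{-m}+9\sigma\Big)\sqrt V+190\sqrt h\,\Big(\sqrt{\bar V_T}+\sigma M_T\Big).\tag{11}
$$
The first choice with $m=0$ proves Theorem 2.2.

For Theorem 2.1, take $m=\lceil\log(\Lambda+2)\rceil$, so that $h=O(\log K+\log(\Lambda+2))$. If $H=T$, use the first choice. If $H<T$, use the second choice with $\sigma=\tau/(190\sqrt h)$. In that case,
$$
\log\log(K/\sigma)\le\log\log(1/\tau)+\log\log(190K\sqrt h)\le\Lambda+O(h),
$$
where we used $x+y\le xy$ for $x,y\ge2$.

In both cases $n\le\Lambda+O(h)$, and the range term in (11) is at most $\tau M_T$. Since $\sigma\le1/H$, we also have $(56+12m)2^{-m}+9\sigma=O((\Lambda+2)^{-1/2})$. The squared coefficient of $\sqrt V$ in (11) is therefore at most $\Lambda+O(h)$, and that of $\sqrt{\bar V_T}$ is $O(h)$. By Cauchy–Schwarz, (3) holds with $c^2\le\Lambda+O(h)$. ∎

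### B.4 Proof of Theorem 2.3(a)

Let $A=A_n\in[1,T]$, and let $k\le n$ attain the minimum in its definition. Then $A^{n+2-k}T^{-2^{-k}}=K$. Set
$$
L=\log(2KT)\ge3,\qquad\gamma=\frac1{2L\sqrt{n+1}},\qquad\beta=\frac{L\sqrt A}\gamma,\qquad\alpha=\frac AT,\qquad\sigma=0.
$$
These parameters satisfy $\alpha T\le\beta^2$. With $Y=\sqrt A\,B_T$, we claim that
$$
X(i)\le\sqrt{nV}+LY.\tag{12}
$$
Lemma 5.1 then gives (4) with $c=\sqrt n$ and $b=52\beta+2L\sqrt A\le105L^2\sqrt{(n+1)A}$. Suppose, for a contradiction, that (12) fails.

**Step 1: there are many long segments.** Let $y\ge B_T$. By (10), a segment of length $g\le y$ multiplies $z$ by at least $1+g/y\ge2^{g/y}$. Since $z$ stays in $[1/T,2K]$, the segments of length at most $y$ have total length at most $Ly$.

Taking $y=Y$ and using (9), we see that at least $n+1$ segments are longer than $Y$. In particular $\sqrt V>Y\ge B_T$, so $S=\sqrt V$ and $\xi:=Y/S<1$.

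Moreover, at least $n$ segments are longer than $\gamma S$. Otherwise $n\ge1$, and taking $y=\max\{Y,\gamma S\}$ would give
$$
X(i)\le\sqrt{(n-1)V}+L\gamma\sqrt V+LY\le\sqrt{nV}+LY,
$$
because $L\gamma\le\sqrt n-\sqrt{n-1}$.

**Step 2: these segments carry too much weight.** Take the $n+1$ longest segments, and renumber them $1,\dots,n+1$ in stack order. Write their lengths as $\rho_l\gamma S$. By Step 1, every $\rho_l$ is at least 1, except possibly one that is at least $\xi$.

Let $y_l$ be the value of $z$ at the top of the $l$-th of these segments, and let $y_0=A/T$. The value of $z$ at its bottom is at least $y_{l-1}\ge1/T$, and $\lambda(y_{l-1})\le L$. Applying (10) and Lemma B.1 with $\zeta=y_{l-1}$ gives both
$$
y_l\ge\rho_l\sqrt{A\,y_{l-1}}\qquad\text{and}\qquad y_l\ge\frac L\xi\,\rho_l\,A\,y_{l-1}.
$$
Use the first inequality for $l\le k$, which gives $y_k\ge A\,T^{-2^{-k}}\prod_{l\le k}\rho_l^{2^{l-k}}$. Use the second for the remaining $n+1-k\ge1$ indices. Each $\rho_l$ appears with an exponent in $(0,1]$, so together they contribute a factor of at least $\xi$. Hence
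$$
y_{n+1}\ge\xi\cdot\frac L\xi\cdot A^{n+2-k}\,T^{-2^{-k}}=LK>2K.
$$
This contradicts (10) and proves (12). ∎
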